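# Polyhedral Bases, Polynomial Rounding, and the Optimal Bias of Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani showed that general integer variables have no polynomial polyhedral basis. Baumbach and Winter recently showed that the vertex set of a polytope has one only if the polytope is a product of simplices. We determine how close polynomials can come. For a fixed finite set $V$, let $\varepsilon_d$ be the least bias of a randomized rounding from $\operatorname{conv}(V)$ to $V$ that fixes the points of $V$ and whose probabilities are polynomials of degree at most $d$. As $d$ grows, exactly four behaviors occur: $\Theta(1/d)$, $\Theta(1/d^2)$, $e^{-\Theta(d)}$ and $0$. We identify the sets that exhibit each.

We also give an explicit constant $\gamma$ with $\varepsilon_d\ge\gamma/d$ in every degree. We prove that $d\varepsilon_d\to\gamma$ when bias is measured along one linear objective, and when it is measured in the maximum norm on an integer box. For a box with longest side $k$, $\gamma=\sqrt{\lfloor k^2/4\rfloor}$.

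For arbitrary convex sets we show, with no differentiability hypothesis, that a polynomial basis exists only if every set is a face of the convex hull. For compact convex sets we characterize when $\varepsilon_d\to0$.

## 1. Introduction

A polyhedral basis [11] writes each point in the convex hull of a disjunction as a convex combination of points of the disjuncts. The multilinear product factors of 0-1 programming are the model case. Theorem 5 of [11] rules out a polynomial basis when a point of one disjunct is a convex combination of points of the others, under a differentiability hypothesis. Its Corollary 2 applies this to finite sets that are not in convex position, and hence to general integer variables.

For the vertex set of a polytope, a polyhedral basis is a system of generalized barycentric coordinates. Rational coordinates always exist [13, 14] and have been used to build relaxation hierarchies [12]. Baumbach and Winter [1] proved that polynomial coordinates exist only on products of simplices. Together, [11] and [1] settle exact existence for finite sets. They do not bound the error when a polynomial basis fails to exist.

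We find the order of this error for every finite set (Theorem 3), which recovers both nonexistence results. We find the leading constant for a class of seminorms that covers every linear objective and the maximum norm on integer boxes (Theorem 4). Theorem 1 strengthens Theorem 5 of [11] for general convex sets, and Theorem 2 gives a converse for approximate bases of compact sets.

Several tools come from earlier work. The lower bound of order $1/d$ uses the inscribed ellipse method of Sarantopoulos [10, 2]. The other two lower bounds for finite sets quantify obstructions that appear in [1], namely non-simple vertices and intersections of facet hyperplanes outside the polytope. The constructions use Wachspress coordinates, the smoothing of weights into polynomials as in [6], and repeated trials as in Bernoulli factories [7]. Related limits on positive interpolation are known for finite elements [8].

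## 2. Polynomial Rounding Schemes

Let $\mathcal C=\{C_i\mid i\in I\}$ be a finite collection of nonempty, pairwise disjoint convex sets, and let $K=\operatorname{conv}(\mathcal C)$. By passing to the affine hull, we assume that $K$ has interior in $\mathbb R^n$, with $n\ge1$. Distances are measured in a fixed norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The letter $c$ denotes positive constants. These and the constants in $O(\cdot)$ may depend on the sets and the norm, but not on degrees or on $x\in K$.

**Definition 1.** *A rounding scheme of degree $d\ge1$ is a family $f=(f_i)_{i\in I}$ of polynomials of degree at most $d$ such that $f_i\ge0$ on $K$, $\sum_i f_i=1$, and $f_i=1$ on $C_i$. Its bias is*
$$\sup_{x\in K}\ \operatorname{dist}\Big(x,\ \sum_{i\in I} f_i(x)C_i\Big).$$
*The infimum of the bias over schemes of degree $d$ is $\varepsilon_d$, with $\varepsilon_d=\infty$ if there are none.*

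A polynomial polyhedral basis over $K$ is a scheme with $x\in\sum_i f_i(x)C_i$ for every $x\in K$. In particular, it has bias zero.

We identify a finite set $V$ with its collection of singletons. The bias is then $\max_{x\in K}\|e(x)\|$, where
$$e(x)=\sum_{v\in V}f_v(x)\,v-x .$$
It measures the failure of convexification. For $\varphi:V\to\mathbb R$ and a linear functional $\xi$,
$$\xi(x)+\sum_v\varphi(v)f_v(x)=\sum_v f_v(x)\big(\xi(v)+\varphi(v)\big)-\xi(e(x)).$$
If $\xi$ has dual norm one, minimizing the left side over $K$ therefore underestimates $\min_V(\xi+\varphi)$ by at most the bias. The bound is attained for a suitable $\xi$ and $\varphi=-\xi$.

**Example 1.** For $V=\{-1,0,1\}$, the polynomials $f_{\pm1}=x^2(1\pm x)/2$ and $f_0=1-x^2$ form a scheme with $e(x)=x^3-x$. Its bias is about $0.385$. We shall see that $\varepsilon_d\ge1/d$ and $d\varepsilon_d\to1$ for this set.

We use three classical inequalities [3].

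- (Bernstein) A trigonometric polynomial $T$ of degree $d$ satisfies $\max|T'|\le d\max|T|$.
- (Markov) A polynomial $p$ of degree $d$ satisfies $\max|p'|\le2d^2\max|p|$ on $[0,1]$.
- (Chebyshev) If $|p|\le1$ on an interval, then $|p(z)|\le R^d$, where $R$ depends only on $z$ and the interval.

The first two extend to vector-valued polynomials and any seminorm by composition with linear functionals.

**Theorem 1.** *Let $\bar x\in C_i$ lie strictly between two points $a,b\in K$.*

1. *If $a\notin C_i$, there is no polynomial polyhedral basis. Hence such a basis exists only if every $C_i$ is a face of $K$.*
2. *If $a\notin\operatorname{cl}(C_i)$, then $\varepsilon_d\ge c/d^2$ for all $d$.*

*Proof.* There is a subspace $L$ such that $K/L$ is bounded and every polynomial bounded on $K$ is invariant under translation by $L$. Indeed, if $K$ is unbounded, its interior has a recession direction [9, §8]. A polynomial bounded on $K$ is constant along that direction, as in Theorem 6 of [11]. Pass to the quotient by this direction and repeat.

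Let $f$ be a scheme of degree $d$ and bias $\varepsilon$. Let $N$ be the sum of $L$ and the direction space of $\operatorname{aff}(C_i)$, so that $f_i=1$ on $\bar x+N$. If $a-\bar x\in N$, then $\sum_jf_j(a)C_j=C_i$, and both claims follow.

Otherwise, choose a linear functional $\psi$ that vanishes on $N$ and has $\psi(a-\bar x)=1$. Then $\psi(y-\bar x)$ is zero on $C_i$ and at most some $R\ge1$ on $K$. Put $x_t=\bar x+t(a-\bar x)$, and fix $\tau\in(0,1]$ with $x_{-\tau}\in K$. Let $\phi(t)=1-f_i(x_t)$. By the definition of bias,
$$t\le R\,\phi(t)+\|\psi\|_*\,\varepsilon\qquad(0\le t\le\tau).$$
The trigonometric polynomial $\phi(\tau\sin\theta)$ takes values in $[0,1]$ and vanishes at $\theta=0$. Two applications of Bernstein's inequality bound it by $d^2\theta^2/2$, so $\phi(t)\le2d^2t^2/\tau^2$. Taking $t=\tau^2/(4Rd^2)$ gives $\|\psi\|_*\varepsilon\ge\tau^2/(8Rd^2)$. ∎

Under the hypotheses of Theorem 5 in [11], $C_i$ is not a face of $K$, so that theorem follows from part 1. Example 2 will show that the order in part 2 is best possible.

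## 3. Schemes of Small Bias

Let $P\subset\mathbb R^n$ be a full-dimensional polytope with vertex set $W$ and facet inequalities $\ell_a\ge0$, $a=1,\dots,M$, scaled so that $\ell_a\le1$ on $P$. Write $\ell=(\ell_1,\dots,\ell_M)$, and let $\ell_a'$ be the linear part of $\ell_a$. Fix an interior point $x^\circ$. The first lemma records the Wachspress coordinates, with the proof from [5].

**Lemma 1** ([14, 5]). *There are nonzero polynomials $N_u(s_1,\dots,s_M)$, $u\in W$, that are multilinear, homogeneous of degree $M-n$, and have nonnegative coefficients, such that*
$$\sum_{u\in W}N_u(\ell(x))\,(u-x)=0 .$$
*If $P$ is simple, $N_u$ is a positive multiple of $\prod_{a:\ell_a(u)>0}s_a$.*

*Proof.* Triangulate the normal cone at $u$ using its extreme rays. Put $N_u(s)=\sum_B|\det(\ell'_a)_{a\in B}|\prod_{a\notin B}s_a$, where $B$ runs over the index sets of the maximal cones.

For interior $x$, the polar of $P-x$ has vertices $-\ell_a'/\ell_a(x)$. Its facet dual to $u$ has outer normal $u-x$ and distance $1/|u-x|$ from the origin. The pyramid over this facet with apex at the origin has volume $N_u(\ell(x))/(n!\prod_a\ell_a(x))$. The identity now says that the unit facet normals, weighted by facet areas, sum to zero. Being polynomial, it extends to all $x$. ∎

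Write $D=\sum_uN_u$. The next lemma removes this denominator at a cost of $O(m^{-2})$, with no logarithmic loss.

**Lemma 2.** *For each integer $m\ge1$ there are polynomials $g_u$, $u\in W$, of degree $O(m)$ with $\sum_ug_u=1$ such that, on $P$,*
$$\sum_ug_u(x)\,u-x=O(m^{-2}),\qquad g_u(x)\ge c\prod_{a:\ell_a(u)>0}\ell_a(x).$$

*Proof.* **Step 1: rational coordinates with a lower bound.** Put
$$\theta_u(x)=\frac1{2|W|}\prod_{a:\ell_a(u)>0}\ell_a(x),\qquad \bar\theta=\sum_u\theta_u,\qquad s=\ell(x)-\sum_u\theta_u\ell(u).$$
On $P$ we have $\bar\theta\le1/2$ and $\ell(x)/2\le s\le\ell(x)$. The point $x^*=(x-\sum_u\theta_uu)/(1-\bar\theta)$ satisfies $s=(1-\bar\theta)\ell(x^*)$. Define the polynomials
$$A_u(x)=\theta_uD(s)+(1-\bar\theta)N_u(s),\qquad A=\sum_uA_u=D(s).$$
Lemma 1 at $x^*$ and homogeneity give $\sum_uA_u(x)(u-x)=0$. Also $A_u\ge\theta_uA$, and $A$ is within constant factors of $D(\ell(x))$ on $P$.

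**Step 2: one trial with constant success probability.** For an integer $k\ge1$, put $x^{(k)}=x+(x^\circ-x)/(2k^2)$. Then $\ell_a(x^{(k)})$ is within constant factors of $\ell_a(x)+k^{-2}$. For $\phi\in\mathbb R^M$ let
$$\Omega(\phi)=1\big/D\big((\sin^2(\phi_a/2)+k^{-2})_{a}\big).$$
The function $(\sin^2(t/2)+k^{-2})^{1/2}$ is $1$-Lipschitz and at least $1/k$. Since $D$ is multilinear with nonnegative coefficients,
$$\prod_a(1+k|\psi_a|)^{-2}\le\frac{\Omega(\phi+\psi)}{\Omega(\phi)}\le\prod_a(1+k|\psi_a|)^{2}.\tag{1}$$

Convolve $\Omega$ in each variable with the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $(\sin(kt/2)/\sin(t/2))^4$. This kernel has second moment $O(k^{-2})$ [3, Ch. 7]. By (1), and by Jensen's inequality for the lower bound, the convolution is within constant factors of $\Omega$. It is a trigonometric polynomial that is even in each variable, hence a polynomial of degree at most $2k$ in each $\sin^2(\phi_a/2)$.

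Substitute $\ell_a(x)$ for $\sin^2(\phi_a/2)$ and rescale. We obtain a polynomial $Q_k$ of degree $O(k)$ with
$$\rho\le Q_k(x)A(x^{(k)})\le1\quad\text{on }P,$$
where $\rho\in(0,1)$ does not depend on $k$. Set $B^k_u(x)=Q_k(x)A_u(x^{(k)})$ and $B^k=\sum_uB_u^k$. On $P$,
$$B^k\in[\rho,1],\qquad B_u^k\ge2^{-M}\rho\,\theta_u,\qquad\sum_uB^k_u\,(u-x)=B^k\,(x^{(k)}-x)=O(k^{-2}).$$

**Step 3: repeated trials of decreasing degree.** Fix $\beta<1$ with $\beta>\sqrt{1-\rho}$. Let $J$ be the least integer with $m\beta^J<1$, and let $k_j=\lceil m\beta^j\rceil$ for $0\le j<J$. Put $S_j=\prod_{i<j}(1-B^{k_i})$, so that $0\le S_j\le(1-\rho)^j$ on $P$. Define
$$g_u=\sum_{j<J}S_jB_u^{k_j}+\frac{S_J}{|W|}.$$
These polynomials sum to one by telescoping. Their degree is $O(\sum_jk_j)=O(m)$, and the term $j=0$ gives the required lower bound. The error in the mean is
$$O\Big(m^{-2}\sum_{j}\big((1-\rho)/\beta^2\big)^j+(1-\rho)^J\Big)=O(m^{-2}),$$
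because $(1-\rho)^J\le\beta^{2J}<m^{-2}$. ∎

The polynomials $g_u$ need not fix the points of $\mathcal C$. The following weights repair this.

**Lemma 3.** *Let the $C_i$ be compact, with pairwise disjoint affine hulls. Let $q_i$ be fixed polynomials with $0\le q_i\le1$ on $K$ and $q_i=0$ on $C_i$. For each $m\ge2$ there are polynomials $w_0$ and $w_i$, $i\in I$, of degree $O(m)$ that are nonnegative on $K$, sum to one, and satisfy*
$$w_i=1\ \text{ on }C_i,\qquad m^2q_iw_i\le10\,w_0\ \text{ on }K.\tag{2}$$

*Proof.* Let $\kappa$ be the Fejér polynomial of degree $m-1$, defined by
$$\kappa(t)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^2,\qquad t=\sin^2(\theta/2),\quad0\le\theta\le\pi.$$
Then $\kappa(0)=1$, $0\le\kappa\le1$ and $m^2t\kappa\le1$. We claim that $m^2t\kappa\le10(1-\kappa)$. If $\theta\ge\pi/m$, then $m^2t\ge2$, so $\kappa\le1/2$ and the claim holds. If $\theta\le\pi/m$, it follows from
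$$1-\kappa=\frac2{m^2}\sum_{j,l=0}^{m-1}\sin^2\frac{(j-l)\theta}2\ \ge\ \frac{(m^2-1)\theta^2}{3\pi^2}\ \ge\ \frac{m^2t}{\pi^2}.$$

For $j\ne i$, choose an affine function $\tau_{ij}$ equal to $0$ on $C_i$ and $1$ on $C_j$. Let $R$ bound all $|\tau_{ij}|$ on $K$, and fix an integer $N\ge2R^2$. Put
$$h_i=\kappa(q_i)\prod_{j\ne i}(1-\tau_{ij}^2)^2(1-\tau_{ij}^2/R^2)^N.$$
Since $|1-\tau^2|\le e^{\tau^2}$, we have $0\le h_i\le\kappa(q_i)$ on $K$. Moreover $h_i=1$ on $C_i$ and $h_i=0$ on the other sets.

Let $w_i=h_i\prod_{j\ne i}(1-h_j)$ and $w_0=1-\sum_{i\in I}w_i$. Viewing the $h_i$ as probabilities of independent events shows that $w_0\ge\prod_j(1-h_j)\ge0$. The claim gives $m^2q_ih_i\le10(1-h_i)$, and (2) follows. ∎

**Theorem 2.** *Let the $C_i$ be compact. Then $\varepsilon_d\to0$ if and only if their affine hulls are pairwise disjoint and $K\cap\operatorname{aff}(C_i)=C_i$ for all $i$. If these conditions hold and the $C_i$ are polytopes, then $\varepsilon_d=O(1/d)$. If these polytopes are also faces of $K$, then $\varepsilon_d=O(1/d^2)$.*

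*Proof.* In any scheme, $f_i=1$ and $f_j=0$ on $\operatorname{aff}(C_i)$ for $j\ne i$. So the affine hulls are disjoint, as in Theorem 4 of [11], and the bias is at least $\operatorname{dist}(x,C_i)$ for every $x\in K\cap\operatorname{aff}(C_i)$. This proves necessity.

For sufficiency, fix $\eta>0$ and a polytope $P\supseteq K$ whose points are within $\eta$ of $K$. For each vertex $u$ choose convex multipliers $\lambda_i(u)$ with $\operatorname{dist}(u,\sum_i\lambda_i(u)C_i)\le\eta$. Using Lemmas 2 and 3, set
$$\hat g_i=\sum_u\lambda_i(u)g_u,\qquad f_i=w_0\hat g_i+w_i .$$
This is a scheme of degree $O(m)$. By convexity,
$$\operatorname{dist}\Big(x,\sum_if_i(x)C_i\Big)\le\eta+O(m^{-2})+\sum_iw_i(x)\operatorname{dist}(x,C_i).\tag{3}$$
Take $q_i$ to be a small multiple of the squared Euclidean distance to $\operatorname{aff}(C_i)$. By compactness, $q_i$ is bounded away from zero on the part of $K$ where $\operatorname{dist}(x,C_i)\ge\eta$, and there $w_i=O(m^{-2})$ by (2). Hence $\limsup\varepsilon_d\le2\eta$ for every $\eta>0$.

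For polytopes take $P=K$ and $\eta=0$. Hoffman's bound [4] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. It gives $\operatorname{dist}(x,C_i)=O(\sqrt{q_i})$ on $K$. By (2), $w_i\sqrt{q_i}\le\sqrt{w_iq_i}=O(1/m)$.

If $C_i$ is a face, take instead for $q_i$ a small multiple of the sum of the $\ell_a$ that vanish on $C_i$. Then $\operatorname{dist}(x,C_i)=O(q_i)$, and the right side of (3) is $O(m^{-2})$. ∎

**Example 2.** In $\mathbb R^3$, let $C_1,C_2,C_3$ be the segments $(t,1,-1)$, $(-1,t,1)$ and $(1,-1,t)$ with $|t|\le1$, and let $C_4=\{0\}$. The segments are faces of $K$, while the origin is interior. Theorem 1 gives $\varepsilon_d\ge c/d^2$. We show that this order is attained.

Use the scheme above, with $q_4=c|x|^2$ and the facial choice of $q_1,q_2,q_3$. Near the origin, all six $g_u$ are bounded below. Moving mass between the ends of $C_j$ changes only the $j$th coordinate of the mean. So there is a small $\rho>0$ such that $\sum_j\hat g_j(x)C_j$ contains the Euclidean ball of radius $\rho$ about the origin whenever $|x|\le\rho/3$ and $m$ is large.

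For such $x$, (2) gives $w_1+w_2+w_3=O(m^{-2})$, and then $w_0\ge\min\{1/3,\,m^2q_4/20\}$. The Euclidean error at $x$ is thus at most
$$\max\{0,\,|x|-\rho w_0\}+O(m^{-2})=O(m^{-2}).$$
For $|x|>\rho/3$ we have $w_4=O(m^{-2})$, and (3) gives the same bound. Hence $\varepsilon_d=\Theta(1/d^2)$.

## 4. Finite Sets

From now on, $V$ is finite and $P=\operatorname{conv}(V)$. For $v\in V$ let
$$L_v=\{y\mid\ell_a'(y)=0\text{ whenever }\ell_a(v)=0\}.$$
This is the direction space of the smallest face of $P$ containing $v$.

**Definition 2.** *For $v\in V$, let*
$$E_v=\{y\mid\text{there is }z\in P\text{ with }\ell'_a(y)^2\le\ell_a(v)\,\ell_a(z)\text{ for all }a\},$$
*and put $\gamma=\max\{\|y\|\mid y\in E_v,\ v\in V\}$.*

The set $E_v$ is defined by second-order cone constraints. It is a compact symmetric neighborhood of the origin in $L_v$. Thus, for a norm, $\gamma>0$ exactly when some point of $V$ is not a vertex of $P$. For finite sets, both $\gamma$ and $\varepsilon_d$ also make sense for a seminorm.

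**Lemma 4.** *For every seminorm and every $d\ge1$, $\varepsilon_d\ge\gamma/d$.*

*Proof.* Let $y\in E_v$, with $z$ as in Definition 2. Consider the ellipse
$$x(\theta)=v\cos^2(\theta/2)+z\sin^2(\theta/2)+y\sin\theta.$$
Each $\ell_a(x(\theta))$ is a positive semidefinite quadratic form in $(\cos(\theta/2),\sin(\theta/2))$, so the ellipse lies in $P$. In any scheme, each $f_u(x(\theta))$ has an extremum at $\theta=0$. The derivative of $e(x(\theta))$ at zero is therefore $-x'(0)=-y$. By Bernstein's inequality, $\|y\|$ is at most $d$ times the bias. ∎

**Theorem 3.** *Fix a finite set $V$ and a norm, and let $P=\operatorname{conv}(V)$. As $d\to\infty$:*

1. *If some point of $V$ is not a vertex of $P$, then $\varepsilon_d=\Theta(1/d)$.*
2. *If $V$ is the vertex set of $P$ and $P$ is not simple, then $\varepsilon_d=\Theta(1/d^2)$.*
3. *If $V$ is the vertex set of $P$, and $P$ is simple but not affinely equivalent to a product of simplices, then $\varepsilon_d=e^{-\Theta(d)}$.*
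4. *If $V$ is the vertex set of an affine copy of a product of simplices, then $\varepsilon_d=0$ for $d\ge n$.*

*Proof.* Part 4 is Corollary 3 of [11]. Singletons satisfy the conditions of Theorem 2, which gives the upper bounds in parts 1 and 2. Lemma 4 gives the lower bound in part 1. In the remaining lower bounds, $f$ is a scheme of degree $d$ and bias $\varepsilon$.

*Lower bound in part 2.* Let $v$ lie on more than $n$ facets, and let $T$ be the tangent cone at $v$. For $u\ne v$, the derivative $f_u'(v)$ is a linear functional that is nonnegative on $T$. Therefore
$$\mathrm{Id}+e'(v)=\sum_{u\ne v}(u-v)f'_u(v)$$
belongs to the cone $\mathcal K$ generated by the linear maps $(u-v)\ell_a'$ with $u\ne v$ and $\ell_a(v)=0$. This cone is finitely generated, hence closed.

We claim that $\mathrm{Id}\notin\mathcal K$. Suppose $\mathrm{Id}=\sum_ky_k\lambda_k$, where $y_k\in T\setminus\{0\}$ and the functionals $\lambda_k$ are nonnegative on $T$. If $t$ spans an extreme ray of $T$, then $t=\sum_k\lambda_k(t)y_k$. So some $\lambda_k(t)$ is positive, and for every such $k$ the vector $y_k$ lies on the ray of $t$. Thus each extreme ray has a functional that is positive on it and zero on all other extreme rays. The extreme rays are then linearly independent, so $T$ has only $n$ facets. This contradiction proves the claim.

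It follows that $e'(v)$ is bounded away from zero, uniformly over all schemes. The vectors $u-v$ span $\mathbb R^n$, so $\|e'(v)(u-v)\|\ge c$ for some $u$. Markov's inequality on the segment $[v,u]$ gives $c\le2d^2\varepsilon$.

*Lower bound in part 3.* Here $n\ge2$. Choose coordinates in which one vertex is the origin and its facets are $x_j\ge0$. Write the other facets as $\sum_j\alpha_{aj}x_j\le1$. If $\alpha_{aj}\ne0$, the hyperplane of facet $a$ meets the $j$th axis in a single point.

Suppose that all these points lie in $P$. Each is then the far end of the edge along its axis, so all nonzero $\alpha_{aj}$ are positive. Since $P$ is bounded and simple, each $j$ has exactly one $a$ with $\alpha_{aj}\ne0$. The inequalities then describe a product of simplices, contrary to assumption.

Hence there are $n$ facet hyperplanes whose only common point $z$ lies outside $P$. Every vertex $v$ misses one of them, say that of facet $a$. For $x$ in that facet,
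$$0\le f_v(x)\ell_a(v)\le\sum_uf_u(x)\ell_a(u)=\ell_a'(e(x))=O(\varepsilon).$$
The line through $z$ and a relative interior point of the facet meets the facet in a nondegenerate segment. Chebyshev's inequality gives $|f_v(z)|=O(R^d\varepsilon)$ for a fixed $R>1$. Since $\sum_vf_v(z)=1$, we obtain $\varepsilon\ge cR^{-d}$.

*Upper bound in part 3.* Evaluate $N_u$ and $D$ from Lemma 1 at $\ell(x)$. Since $P$ is simple, $N_u>0$ at $x$ whenever $u$ is a vertex of the smallest face containing $x$. After scaling, $\rho\le D\le1$ on $P$ for some $\rho\in(0,1)$. Also, $N_u$ vanishes at every vertex other than $u$. Fix any scheme $h$, which exists by Theorem 2, and put
$$f_u=N_u\sum_{j<J}(1-D)^j+(1-D)^Jh_u .$$
This is a scheme of degree $O(J)$. By Lemma 1, its bias is $O((1-\rho)^J)$. ∎

## 5. The Sharp Constant and General Integer Variables

We now construct schemes that match Lemma 4 asymptotically. For $v\in V$, let $\Pi_v$ be the orthogonal projection onto $L_v$. Put
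$$q_v(x)=c\Big(|x-v|^2+\sum_{a:\ell_a(v)=0}\ell_a(x)\Big),$$
with $c$ chosen so that $q_v\le1$ on $P$. By the definition of $L_v$,
$$(x-v)-\Pi_v(x-v)=O(q_v(x))\quad\text{on }P.\tag{4}$$

The next lemma supplies nearly extremal polynomials for the ellipse bound of [10, 2]. We need boundary points and a second-order estimate, so we give a direct proof. It uses the standard square-root map from a simplex to a sphere.

**Lemma 5.** *Let $\xi$ be a linear functional on $L_v$, and let $\Gamma>\max_{E_v}|\xi|$. There are a ball $U$ about $v$ and polynomials $p_d$ of degree at most $d$ such that*
$$p_d=O(1/d)\ \text{ on }P,\qquad|p_d|\le\frac{\Gamma+o(1)}d\ \text{ on }P\cap U,$$
$$p_d(x)-\xi(\Pi_v(x-v))=O(d\,q_v(x))\ \text{ on }P.$$

*Proof.* We may assume $\xi\ne0$. The number $\gamma_\xi=\max_{E_v}\xi$ is the value of a convex program in $(y,z)\in L_v\times\mathbb R^n$. Its constraints are $\ell_a'(y)^2/\ell_a(v)\le\ell_a(z)$, where the left side is read as zero if $\ell_a(v)=0$. The point $(0,x^\circ)$ is strictly feasible, so there are multipliers $\mu_a\ge0$ with
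$$\xi(y)-Q(y)+\sum_a\mu_a\ell_a(z)\le\gamma_\xi\quad\text{for all }y,z,\qquad Q(y)=\sum_{a:\ell_a(v)>0}\mu_a\frac{\ell_a'(y)^2}{\ell_a(v)}.$$
The affine function $\sum_a\mu_a\ell_a$ is bounded above, so it equals a constant $\nu$. We have $\mu\ne0$ because $\xi\neq0$, and so $\nu>0$. Scaling $y$ gives $\xi^2\le4(\gamma_\xi-\nu)Q$. Divide $\mu$ by $\nu$, rescaling $Q$ with it, and use $4\nu(\gamma_\xi-\nu)\le\gamma_\xi^2$. We obtain
$$\sum_a\mu_a\ell_a=1,\qquad\xi^2\le\gamma_\xi^2\,Q\ \text{ on }L_v.$$

Let $S=\{a\mid\mu_a\ell_a(v)>0\}$ and $r(x)=\big(\sqrt{\mu_a\ell_a(x)}\big)_{a\in S}$. Then $|r|\le1$ on $P$, $|r(v)|=1$, and $r$ is smooth near $v$. For $y\in L_v$,
$$|r'(v)y|^2=Q(y)/4,\qquad\langle r(v),r'(v)y\rangle=\tfrac12\sum_a\mu_a\ell_a'(y)=0.$$
Hence there is a vector $b\in r'(v)L_v$, orthogonal to $r(v)$, such that $|b|\le\gamma_\xi/\Gamma<1$ and $\tilde\xi(y)=2\Gamma\langle b,r'(v)y\rangle$ extends $\xi$ to $\mathbb R^n$.

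For sign vectors $\sigma\in\{\pm1\}^S$, define
$$Z_\sigma(x)=\sum_{a\in S}\sigma_a\big(r_a(v)+\mathrm i\,b_a\big)r_a(x),\qquad\tilde p_d=\frac\Gamma{2d}\sum_\sigma\operatorname{Im}Z_\sigma^{2d}.$$
The sum over signs cancels every monomial that is odd in some $r_a(x)$. Thus $\tilde p_d$ is a polynomial in $x$ of degree at most $d$.

With $\alpha=\operatorname{Re}Z_\sigma(x)$, orthogonality gives $|Z_\sigma|^2\le\alpha^2+|b|^2(1-\alpha^2)\le1$ on $P$. If $\sigma$ is not constant, then $|\alpha|<1$ at $x=v$, so $|Z_\sigma(v)|<1$. On a small ball $U$, the terms with nonconstant $\sigma$ and their first two derivatives are therefore exponentially small in $d$.

The two constant sign vectors together contribute $(\Gamma/d)\operatorname{Im}Z_{\mathbf 1}^{2d}$. Since $Z_{\mathbf 1}(v)=1$, this function vanishes at $v$ and has derivative $\tilde\xi$ there. On $P\cap U$ it is bounded by $\Gamma/d$, and its second derivatives are $O(d)$.

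Subtract an exponentially small affine function from $\tilde p_d$ to obtain $p_d$ with $p_d(v)=0$ and $p_d'(v)=\tilde\xi$. The first two estimates hold. Taylor's theorem gives $p_d(x)-\tilde\xi(x-v)=O(d|x-v|^2)$ on $P\cap U$. On $P\setminus U$ the same bound holds because the left side is bounded. The third estimate now follows from (4). ∎

**Definition 3.** *A seminorm is cubical on $V$ if, for each $v\in V$, its restriction to $L_v$ has the form $\max_j|\xi_j|$ for linearly independent functionals $\xi_j$ on $L_v$. An empty maximum is zero.*

The absolute value of a linear objective is cubical on every $V$. The maximum norm is cubical when each $L_v$ is a coordinate subspace or has dimension one. This includes integer boxes, planar sets, and sets whose non-vertices are interior to $P$.

**Theorem 4.** *If the seminorm is cubical on the finite set $V$, then $\varepsilon_d\ge\gamma/d$ for all $d$, and*
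$$\lim_{d\to\infty}d\,\varepsilon_d=\gamma .$$

*Proof.* The lower bound is Lemma 4. Fix $\Gamma>\gamma$. For each $v$, complete the functionals of Definition 3 to a basis of $L_v^*$, and let $(y_j)$ be the dual basis of $L_v$. Apply Lemma 5 to each basis functional, using $\Gamma$ for the original ones and any admissible constant for the others. Denote the resulting polynomials by $p_{d,j}$, and put
$$H_v=\sum_jp_{d,j}\,y_j,\qquad t_v(x)=\Pi_v(x-v)-H_v(x)\in L_v.$$
On $P$ we have $H_v=O(1/d)$, $t_v=O(1)$ and $t_v=O(dq_v)$. There is a ball $U_v$ about $v$ such that $\|H_v\|\le(\Gamma+o(1))/d$ on $P\cap U_v$. Shrink $U_v$ so that each $\ell_a$ with $\ell_a(v)>0$ is bounded away from zero on it.

Let $W_v$ be the vertex set of the smallest face containing $v$. Fix a linear map $R_v:L_v\to\mathbb R^V$ whose values are supported on $W_v$ and satisfy
$$\sum_u(R_vy)_u=0,\qquad\sum_u(R_vy)_u\,u=y.$$
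Take $m=\lceil d^{3/4}\rceil$. Let $g_u$ come from Lemma 2, and let $w_0,w_v$ come from Lemma 3 with the polynomials $q_v$. Set $\bar g_u=(1-m^{-3/2})g_u+m^{-3/2}/|W|$ for $u\in W$, and $\bar g_u=0$ for $u\in V\setminus W$. Define
$$f_u=w_0\,\bar g_u+w_u+\sum_{v\in V}w_v\,(R_vt_v)_u\qquad(u\in V).$$
These polynomials have degree $d+O(m)$ and sum to one. Since $t_v(v)=0$, we have $f_v(v)=1$.

*Nonnegativity.* Only pairs with $u\in W_v$ contribute to the last sum. By Lemma 2, $\bar g_u\ge c$ on $P\cap U_v$. There, (2) gives
$$w_v|t_v|=O(w_0\,d/m^2)=O(w_0\,d^{-1/2}).$$
On $P\setminus U_v$, the polynomial $q_v$ is bounded away from zero, so $w_v|t_v|=O(w_0m^{-2})$, while $\bar g_u\ge m^{-3/2}/|W|$. In both cases, $w_v|(R_vt_v)_u|\le w_0\bar g_u/|V|$ for large $d$. Thus $f$ is a scheme.

*Bias.* By Lemma 2, (2) and (4),
$$e(x)=O(m^{-3/2})+\sum_vw_v\,(v-x+t_v)=-\sum_vw_vH_v+O(m^{-3/2}).$$
Here $m^{-3/2}=o(1/d)$. The weights $w_v$ sum to at most one, and $w_v=O(m^{-2})$ on $P\setminus U_v$. So $\|e\|\le(\Gamma+o(1))/d$ on $P$.

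The degree of $f$ is at most $(1+o(1))d$, and $\varepsilon_d$ is nonincreasing. Hence $\limsup d\varepsilon_d\le\Gamma$. Let $\Gamma$ decrease to $\gamma$. ∎

**Corollary 1.** *Let $V=\prod_{j=1}^n\{0,1,\dots,k_j\}$ with all $k_j\ge1$, and let $k=\max_jk_j$. In the maximum norm,*
$$\varepsilon_d\ge\frac{\sqrt{\lfloor k^2/4\rfloor}}d\quad\text{for all }d,\qquad\lim_{d\to\infty}d\,\varepsilon_d=\sqrt{\lfloor k^2/4\rfloor}.$$

*Proof.* The constraints defining $E_v$ separate into
$$y_j^2\le\min\{v_jz_j,\ (k_j-v_j)(k_j-z_j)\}.$$
The right side is largest at $z_j=k_j-v_j$, where it equals $v_j(k_j-v_j)$. Maximize over $j$ and the integers $v_j$, and apply Theorem 4. ∎

The constant in Corollary 1 vanishes exactly for 0-1 variables. For any other fixed box, the least degree that achieves bias $\varepsilon$ is $(1+o(1))\sqrt{\lfloor k^2/4\rfloor}/\varepsilon$ as $\varepsilon\to0$.

We have not determined the leading constant for non-cubical norms, or the constants in parts 2 and 3 of Theorem 3. For general convex sets, Theorem 1 is only a necessary condition for an exact polynomial basis.

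## References

1. T. Baumbach and M. Winter. Rational Barycentric Coordinates and Low Degree Adjoints. arXiv:2611.02110, 2026.
2. D. Burns, N. Levenberg, S. Ma'u, and Sz. Révész. Monge-Ampère Measures for Convex Bodies and Bernstein-Markov Type Inequalities. *Transactions of the American Mathematical Society*, 362:6325–6340, 2010.
3. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
4. A. J. Hoffman. On Approximate Solutions of Systems of Linear Inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.
5. T. Ju, S. Schaefer, J. Warren, and M. Desbrun. A Geometric Construction of Coordinates for Convex Polyhedra using Polar Duals. *Eurographics Symposium on Geometry Processing*, 2005.
6. G. Mastroianni and V. Totik. Weighted Polynomial Inequalities with Doubling and $A_\infty$ Weights. *Constructive Approximation*, 16:37–71, 2000.
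7. R. Niazadeh, R. Paes Leme, and J. Schneider. Combinatorial Bernoulli Factories. *Bernoulli*, 29, 2023.
8. R. H. Nochetto and L. B. Wahlbin. Positivity Preserving Finite Element Approximation. *Mathematics of Computation*, 71:1405–1419, 2002.
9. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
10. Y. Sarantopoulos. Bounds on the Derivatives of Polynomials on Banach Spaces. *Mathematical Proceedings of the Cambridge Philosophical Society*, 110:307–312, 1991.
11. M. Tawarmalani. Polyhedral Basis, Probability Spaces, and Links to Disjunctive Programming. Paper No. 1157, Krannert Graduate School of Management, Purdue University, 2002.
12. M. Tawarmalani. New Finite Relaxation Hierarchies for Concavo-Convex, Disjoint Bilinear Programs, and Facial Disjunctions. arXiv:2405.11068, 2024.
13. E. L. Wachspress. *A Rational Finite Element Basis*. Academic Press, 1975.
14. J. Warren. Barycentric Coordinates for Convex Polytopes. *Advances in Computational Mathematics*, 6:97–108, 1996.
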